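\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Primal}{\mathcal{P}}
\newcommand{\Dual}{\mathcal{D}}
\newcommand{\nb}{\mathcal{N}^2}
\newcommand{\clN}{\overline{\mathcal{N}}^2}
\newcommand{\gap}{\overline{\mu}}
\newcommand{\mx}{x^{\mathfrak{m}}}
\newcommand{\ms}{s^{\mathfrak{m}}}
\newcommand{\as}{\mathrm{a}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\SLC}{SLC}
\DeclareMathOperator{\vol}{vol}
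\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Matching straight line complexity with maximum volume bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Allamigeon,
Dadush, Loho, Natura, and V\'egh (SICOMP 2025). It states that an interior
point method (IPM) with strongly polynomial iterations can solve an
$n$-variable linear program in $O(\sqrt n\log n\cdot K)$ iterations, where $K$
is the sum of the straight line complexities of the variables. We obtain the
same dependence on all parameters and the same guarantees on the output.

The original proof tracks singular values of lifting operators, amortizes their
changes along the central path, and develops a strongly polynomial approximate
singular value decomposition. We replace all three parts by elementary facts
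about simplex tableaux. A maximum volume basis changes only $O(K)$ times along
a proxy of the central path. Between two changes, a long step can be read off
any tableau with bounded entries.
\end{abstract}

\section{Introduction}

In this paper, we give an elementary proof that a single interior point method
can compete with every path-following method, instance by instance. We work
with the pair of linear programs
\begin{equation}\label{LP}\tag{LP}
\min\{\pr cx:\ \mA x=b,\ x\ge\0\}\,,\qquad
\max\{\pr by:\ \mA^\top y+s=c,\ s\ge\0\}\,,
\end{equation}
where $\mA\in\R^{m\times n}$ has rank $m$. Let $\Primal$ and $\Dual$ be the
sets of feasible vectors $x$ and $s$. We assume that both contain strictly
positive vectors, and write $v^\star$ for the optimum value. Products and
quotients of vectors are taken coordinatewise.

\paragraph{Following the central path}
The \emph{gap} of $z=(x,s)\in\Primal\times\Dual$ is
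$\gap(z)\coloneqq\pr xs/n$. For every $\mu>0$ there is a unique feasible pair
with $xs=\mu\1$ (see \cite{Ye}), and these pairs form the \emph{central path}.
The iterates of our algorithm stay in the neighborhood
\[
\nb(\beta)\coloneqq\{z=(x,s)\in\Primal\times\Dual:\ z>\0,\
\norm{xs/\gap(z)-\1}\le\beta\}\,,
\]
or in its closure $\clN(\beta)$, which also contains optimal solutions.

\paragraph{Straight line complexity}
A path-following method traces a polygonal curve near the central path. It
therefore cannot be fast if all such curves have many segments, and this is how
the exponential lower bounds of \cite{ABGJ,AGV} are obtained. Allamigeon,
Dadush, Loho, Natura, and V\'egh \cite{ADLNV} measure this obstruction one
coordinate at a time. Their \emph{max central path} is given for $g\ge0$ by
\[
\mx_i(g)\coloneqq\max\{x_i: x\in\Primal,\ \pr cx\le v^\star+g\}\,,\qquad
\ms_i(g)\coloneqq\max\{s_i: s\in\Dual,\ \pr by\ge v^\star-g\}\,,
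\]
where $y$ is determined by $\mA^\top y+s=c$. The \emph{straight line
complexity} $\SLC^{\rm p}_{\theta,i}(\underline g,\overline g)$ is the least
number of segments in a polygonal curve that runs from $g=\overline g$ to
$g=\underline g$ inside
\[
\{(g,t)\in\R_+^2:\ (1-\theta)\mx_i(g)\le t\le\mx_i(g)\}\,.
\]
Replacing $\mx_i$ by $\ms_i$ defines $\SLC^{\rm d}_{\theta,i}$.

\subsection{Contributions}

We give a new proof of the main result of \cite{ADLNV}, in its strong,
amortized form.

\begin{theorem}[{cf.\ \cite[Theorem 1.4]{ADLNV}}]\label{thm:main}
There is a path-following IPM with the following guarantees. Let
$\beta\in(0,1/6]$, $\theta\in[0,1)$, $\mu_0>\mu_1\ge0$, and
\[
K\coloneqq\min\Big\{\sum_{i=1}^n\SLC^{\rm p}_{\theta,i}(n\mu_1,n\mu_0),\
\sum_{i=1}^n\SLC^{\rm d}_{\theta,i}(n\mu_1,n\mu_0)\Big\}\,.
\]
From any $z^0\in\nb(\beta)$ with $\gap(z^0)\le\mu_0$, it reaches a point
$z^1=(x^1,s^1)\in\clN(\beta)$ with $\gap(z^1)\le\mu_1$ after
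\[
O\Big(\frac{\sqrt n}{\beta}\log\Big(\frac{n}{\beta(1-\theta)}\Big)\,K\Big)
\]
iterations. If $\mu_1=0$, then $B^\star=\supp(x^1)$ and $N^\star=\supp(s^1)$
partition $[n]$, and the method also returns $v\in\im(\mA^\top)$ and
$w\in\ker(\mA)$ with
\begin{equation}\label{eq:cert}
v_{B^\star}>\0\,,\qquad w_{N^\star}>\0\,,\qquad
\norm{(x^1_{B^\star}v_{B^\star},\,s^1_{N^\star}w_{N^\star})-\1}\le\beta\,.
\end{equation}
The method runs in the real RAM model, and each iteration is strongly
polynomial in the Turing model.
\end{theorem}

As in \cite{ADLNV}, the last sentence means the following. An iteration uses
$\mathrm{poly}(n)$ comparisons and operations $+,-,\times,/$. On rational data,
its intermediate numbers have size polynomial in that of the data and the
current iterate. The method does not need to know $\theta$. The comparison with
curves in the wide neighborhood is a direct consequence.

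\begin{corollary}[{cf.\ \cite[Theorem 1.1]{ADLNV}}]\label{cor:curve}
Suppose that $\mu\mapsto(x(\mu),s(\mu))\in\Primal\times\Dual$,
$\mu\in(\mu_1,\mu_0)$, is a piecewise linear curve with $L$ segments, whose
point at $\mu$ has gap $\mu$ and satisfies $x(\mu)s(\mu)\ge(1-\theta)\mu\1$.
Then the number of iterations in Theorem~\ref{thm:main} is
$O\big(\frac{n^{1.5}}\beta\log(\frac n{\beta(1-\theta)})\,L\big)$.
\end{corollary}

We prove Theorem~\ref{thm:main} with a new algorithm, \textsc{Basis-IPM}, whose
only subroutine is Gaussian elimination. The same analysis gives the iteration
bound for the original algorithm \textsc{SLLS-IPM} of \cite{ADLNV}. We show
this in Appendix~\ref{sec:slls}, on which nothing else depends. The only
nontrivial outside results we use are the existence of the central path and the
strong polynomiality of Gaussian elimination \cite{Edmonds}.

\subsection{Techniques}

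We start, as in \cite{ADLNV}, from \emph{polarization}. Up to polynomial
factors, each variable $x_i$ follows a function $\phi_i(\mu)$ whose pieces are
either constant ($i\in B$) or proportional to $\mu$ ($i\in N$). There are at
most $2K$ pieces in total. From here on the two proofs differ.

\paragraph{Counting basis changes}
Scale column $i$ of $\mA$ by $\phi_i(\mu)$, and follow a basis $J$ of maximum
volume as $\mu$ decreases. The volume of $J$ is locally proportional to
$\mu^{|J\cap N|}$. Hence the integer $|J\cap N|$ drops whenever $J$ is
overtaken, while a breakpoint of one $\phi_i$ raises it by at most one. So the
basis changes at most $2K$ times. This count replaces the singular value
potential and its amortization in \cite[Sections 7 and 8]{ADLNV}.

\paragraph{Reading the step off a tableau}
Consider an interval on which $B$, $N$ and $J$ are fixed. By Cramer's rule, the
scaled tableau of $J$ has entries of absolute value at most one throughout the
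interval. The entries linking $B$ with $N$ vary as $\mu^{\pm1}$, so they are
tiny away from the two ends. The system then nearly decouples, and we can take
the obvious step: send the nonbasic variables in $N$ to zero, and keep the
nonbasic variables in $B$ fixed. The algorithm does not know $J$, but any basis
with a bounded scaled tableau turns out to work, and such a basis is found by
pivoting. This replaces the lifting operators, cheap lift subspaces and
approximate singular value decomposition of \cite[Sections 6 and 9]{ADLNV}.

\subsection{Related Work}

Vavasis and Ye \cite{VY} introduced layered least squares steps to cross the
long straight parts of the central path. Lan, Monteiro, and Tsuchiya \cite{LMT}
introduced trust region steps. Our notion of a polarized direction is modeled
on their work, and so is the recovery of $(B,N)$ from the affine scaling
direction; see also \cite{MT}. The closest work is \cite{ADLNV}.
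Lemmas~\ref{lem:mcp}, \ref{lem:step}, \ref{lem:proxy} and~\ref{lem:detect}
below are versions of auxiliary statements there, and we prove them in full.

Dadush, Ma, Natura, and V\'egh \cite{DMNV} later implemented the trust region
step in strongly polynomial time. They proved that it follows the
$\ell_2$-neighborhood optimally up to a constant factor, and they gave a faster
wide neighborhood method. We do not address these refinements. Dadush, Kober,
and Koh \cite{DKK} bound circuit diameters by straight line complexity. They
give a shorter amortization in that setting, and their analysis also rests on
singular values of lifting operators. Theorem~\ref{thm:main} underlies the
strongly polynomial algorithm for LPs with two nonzero entries per row or
column \cite{DKNOV24}. Initialization and the growth of bit sizes across
iterations are treated in \cite{DKNOV26}.

Bases with bounded tableaux go back to Knuth \cite{Knuth}. The greedy start
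followed by exchanges in Lemma~\ref{lem:balanced} is known as well; compare the
barycentric spanners of \cite{AK}. Schork and Gondzio \cite{SG} maintain such
bases inside an IPM to precondition its linear systems. Counting the pieces of
an upper envelope by their integer slopes is a familiar device in parametric
optimization. To our knowledge, the new elements here are the decomposition in
Theorem~\ref{thm:decomp}, the basis direction, and its analysis in
Lemma~\ref{lem:direction}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects basic facts on central paths and bases.
Section~\ref{sec:decomp} cuts the central path into $O(K)$ parts.
Section~\ref{sec:alg} presents the algorithm and shows that it crosses each part
quickly, proving Theorem~\ref{thm:main} and Corollary~\ref{cor:curve}.

\section{Preliminaries}\label{sec:prelim}

Fix $\beta,\theta,\mu_0,\mu_1,K$ as in Theorem~\ref{thm:main}, and any optimal
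pair $(x^\star,s^\star)$. Let $W\coloneqq\ker(\mA)$, so that
$W^\perp=\im(\mA^\top)$. Norms without a subscript are Euclidean, and a vector
indexed by the empty set has norm zero. A point of $\nb(\beta)$ with gap $\mu$
satisfies $\frac56\mu\le x_is_i\le\frac76\mu$ for all $i$.

\subsection{The Max Central Path}

By their definition, $\mx_i$ and $\ms_i$ are nonnegative, nondecreasing and
concave. Applied to central path points, the next lemma also shows that they
are finite, and positive for $g>0$.

\begin{lemma}\label{lem:mcp}
Let $(x,s)\in\Primal\times\Dual$ have gap $\mu>0$, and let $xs\ge\gamma\mu\1$
with $\gamma>0$. Then $x\le\mx(n\mu)\le\frac{2n}\gamma x$ and
$s\le\ms(n\mu)\le\frac{2n}\gamma s$. In particular, $x^\star\le3nx$ and
$s^\star\le3ns$ for all $(x,s)\in\nb(\beta)$.
\end{lemma}
\begin{proof}
We have $n\mu=(\pr cx-v^\star)+(v^\star-\pr by)$ with both terms nonnegative,
so $x\le\mx(n\mu)$. If $x'\in\Primal$ and $\pr c{x'}\le v^\star+n\mu$, then
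$x'_is_i\le\pr{x'}s=\pr c{x'}-\pr by\le2n\mu\le\frac{2n}\gamma x_is_i$. The
dual bounds are symmetric. For the last claim, take $\gamma=5/6$.
\end{proof}

\subsection{Predictor and Corrector Steps}

Let $z=(x,s)>\0$ be feasible with gap $\mu$, and consider the system
\begin{equation}\label{eq:newton}
s\Delta x+x\Delta s=r\,,\qquad\Delta z=(\Delta x,\Delta s)\in W\times W^\perp\,.
\end{equation}
After division by $\sqrt{xs}$, it asks for the components of $r/\sqrt{xs}$ in
two complementary orthogonal subspaces. Hence it has a unique solution, and
$\norm{\Delta x\Delta s}\le\frac12\norm{r/\sqrt{xs}}^2$. The \emph{corrector
direction} $\Delta z^{\rm c}$ is the solution for $r=\mu\1-xs$. The
\emph{affine scaling direction} $\Delta z^\as$ is the solution for $r=-xs$. Put
$\alpha\coloneqq\beta/\lceil\sqrt n\rceil$.

\begin{lemma}[\cite{MTY}]\label{lem:mty}
If $z\in\nb(\beta)$, then $z+\Delta z^{\rm c}$ lies in $\nb(\beta/2)$ and has
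gap $\mu$. If $z\in\nb(\beta/2)$, then $z+\alpha\Delta z^\as$ has gap
$(1-\alpha)\mu$. In both cases the whole step lies in $\nb(\beta)$.
\end{lemma}
\begin{proof}
We have $(x+t\Delta x)(s+t\Delta s)=xs+tr+t^2\Delta x\Delta s$, and the entries
of $\Delta x\Delta s$ sum to zero. For the corrector,
$\norm{\Delta x\Delta s}\le\frac35\beta^2\mu\le\beta\mu/2$. So at $t\in[0,1]$
the gap is $\mu$, and the norm in the definition of $\nb$ is at most
$(1-t)\beta+t^2\beta/2$. For affine scaling,
$\norm{\Delta x\Delta s}\le n\mu/2$. So at $t\in[0,\alpha]$ the gap is
$(1-t)\mu$, and this norm is at most $\beta/2+t^2n/(2-2t)\le\beta$. No product
vanishes along either step, so all coordinates stay positive.
\end{proof}

The next lemma handles long steps, including the final one.

\begin{lemma}\label{lem:step}
Let $z\in\nb(\beta/2)$ have gap $\mu$, let $\Delta z\in W\times W^\perp$, and
put $(x^+,s^+)\coloneqq z+\Delta z$. Suppose that $\lambda\in[0,1]$ and
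\[
\norm{\Delta x\Delta s}\le\beta\mu/8\,,\qquad
\norm{x^+s^+}\le\lambda\beta\mu/8\,.
\]
Then the segment from $z$ to $z'\coloneqq z+(1-\lambda)\Delta z$ lies in
$\clN(\beta)$, and $\lambda\mu/2\le\gap(z')\le2\lambda\mu$. If $\lambda=0$,
then the supports of $x^+$ and $s^+$ partition $[n]$, and \eqref{eq:cert} holds
for $z^1=z'$ with $(v,w)=(-\Delta s/\mu,-\Delta x/\mu)$.
\end{lemma}
\begin{proof}
For $t\in[\lambda,1]$ with $t>0$, the point
$(x^t,s^t)\coloneqq z+(1-t)\Delta z$ satisfies
\[
x^ts^t/t=xs+r\,,\qquad r\coloneqq(1-t)(x^+s^+/t-\Delta x\Delta s)\,,\qquad
\norm r\le\beta\mu/4\,.
\]
The mean $\nu$ of the entries of $xs+r$ is thus within $\mu/4$ of $\mu$, and
$\norm{xs+r-\nu\1}\le\norm{xs+r-\mu\1}\le\frac34\beta\mu\le\beta\nu$. Again no
product vanishes, so $(x^t,s^t)$ lies in $\nb(\beta)$ and has gap $t\nu$. The
case $t=0$ follows by taking the limit.

Let $\lambda=0$, so that $x^+s^+=\0$. We cannot have $x_i^+=s_i^+=0$, as then
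$\Delta x_i\Delta s_i=x_is_i>\beta\mu/8$. If $x_i^+>0$, then $\Delta s_i=-s_i$,
so $v_i>0$ and $\mu x_i^+v_i=x_is_i-\Delta x_i\Delta s_i$. Likewise, if
$s_i^+>0$, then $w_i>0$ and $\mu s_i^+w_i=x_is_i-\Delta x_i\Delta s_i$. The
norm in \eqref{eq:cert} is therefore at most $\beta/2+\beta/8$.
\end{proof}

\subsection{Bases and Tableaux}

A \emph{basis} is a set $J\subseteq[n]$ of size $m$ with $\mA_J$ invertible.
Its \emph{tableau} is $\mT^J\coloneqq\mA_J^{-1}\mA$, with rows indexed by $J$.
Write $\bar J\coloneqq[n]\setminus J$. The coordinates in $\bar J$ parametrize
$W$, and those in $J$ parametrize $W^\perp$:
\begin{equation}\label{eq:param}
w\in W\iff w_i=-\sum_{j\in\bar J}\mT^J_{ij}w_j\ \ \forall i\in J\,,\qquad
w\in W^\perp\iff w_j=\sum_{i\in J}\mT^J_{ij}w_i\ \ \forall j\in\bar J\,.
\end{equation}
For $x>\0$ and $|J|=m$, let $\vol_J(x)\coloneqq|\det\mA_J|\prod_{j\in J}x_j$.
For a basis $J$, Cramer's rule gives
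\begin{equation}\label{eq:cramer}
|\mT^J_{ij}|\,\frac{x_j}{x_i}=\frac{\vol_{J-i+j}(x)}{\vol_J(x)}\qquad
(i\in J,\ j\in\bar J)\,.
\end{equation}
We call $J$ \emph{balanced at $x$} if all these ratios are at most $2$.

\begin{lemma}\label{lem:balanced}
Given $x>\0$, a basis balanced at $x$ can be found in strongly polynomial time.
\end{lemma}
\begin{proof}
Process the rows of $\mA\diag(x)$ in order. Divide the current row by an entry
of largest absolute value, and eliminate the entries below that one. The
resulting matrix has entries in $[-1,1]$, so its $m\times m$ minors are at most
$m!$ in absolute value. The pivot columns $I$ form a triangular matrix with
unit diagonal. Row operations scale all these minors equally, so
$\vol_I(x)\ge\max_J\vol_J(x)/m!$.

Now, while a ratio \eqref{eq:cramer} for $I$ exceeds $2$, replace $I$ by
$I-i+j$. Each exchange more than doubles the volume, so there are at most
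$\log_2m!$ exchanges. The first phase and the computation of each tableau are
Gaussian eliminations on $\mA\diag(x)$, and these are strongly polynomial
\cite{Edmonds}.
\end{proof}

\section{Decomposition of the Central Path}\label{sec:decomp}

Put $\Gamma\coloneqq3n/(1-\theta)$ and $\kappa\coloneqq3n\Gamma^2$. The goal of
this section is the following structural statement.

\begin{theorem}\label{thm:decomp}
The interval $(\mu_1,\mu_0]$ can be cut into at most $4K$ intervals $(\ell,h]$,
each with a partition $B\cup N=[n]$ and a basis $J$, such that the following
holds. Let $(x,s)\in\nb(\beta)$ have gap $\mu\in(\ell,h]$, and put
$\delta\coloneqq\kappa\mu/h$ and $\eta\coloneqq\kappa\ell/\mu$. Then
\begin{enumerate}[label=(\alph*)]
\item\label{it:opt} $x^\star_N\le\eta x_N$ and $s^\star_B\le\eta s_B$;
\item\label{it:tab} for all $i\in J$ and $j\in\bar J$,
\[
|\mT^J_{ij}|\max\Big\{\frac{x_j}{x_i},\frac{s_i}{s_j}\Big\}\le
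\begin{cases}
\delta/n&\text{if }i\in B,\ j\in N\,,\\
\eta/n&\text{if }i\in N,\ j\in B\,.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof uses the following proxy for the central path, which is essentially
that of \cite[Lemma 4.5]{ADLNV}.

\begin{lemma}\label{lem:proxy}
There are continuous positive functions $\phi_1,\dots,\phi_n$ on
$(\mu_1,\mu_0]$ with at most $2K$ pieces in total, each piece constant or
proportional to $\mu$, with the following property. If $(x,s)\in\nb(\beta)$ has
gap $\mu\in(\mu_1,\mu_0]$, then $x_i/\phi_i(\mu)$ and $s_i\phi_i(\mu)/\mu$ lie
in $[1/\Gamma,\Gamma]$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $\mu$ decrease from $\mu_0$ to $\mu_1$. At each moment, let $N$ be the set
of $i$ for which $\phi_i$ is proportional to $\mu$ just below the current
value, and let $B\coloneqq[n]\setminus N$. Until the next breakpoint, the
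volume $\vol_J(\phi(\mu))$ of any basis $J$ is a constant times
$\mu^{|J\cap N|}$. So a basis can only be overtaken by one with fewer elements
in $N$, and by continuity the two are tied when this happens.

Start with a basis $J$ of maximum volume. Whenever another basis of maximum
volume has fewer elements in $N$, switch to it. Then $J$ has maximum volume at
all times. The nonnegative integer $|J\cap N|$ starts at no more than $n$. Each
switch lowers it, and each of the at most $2K-n$ breakpoints of the functions
$\phi_i$ raises it by at most one. Hence there are at most $2K$ switches.
Cutting at all switches and breakpoints leaves at most $4K$ intervals
$(\ell,h]$, on each of which $B$, $N$ and $J$ are fixed.

For \ref{it:opt}, let $(x',s')$ be the central path point with gap
$\mu'\in(\ell,\mu]$. For $i\in N$, Lemmas~\ref{lem:mcp} and~\ref{lem:proxy}
give
\[
x_i^\star\le3nx_i'\le3n\Gamma\phi_i(\mu')
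=3n\Gamma\frac{\mu'}\mu\phi_i(\mu)\le\kappa\frac{\mu'}\mu x_i\,.
\]
Now let $\mu'\searrow\ell$. The same argument bounds $s_i^\star$ for $i\in B$,
since there $\mu/\phi_i(\mu)$ is proportional to $\mu$.

For \ref{it:tab}, let $\rho(t)\coloneqq|\mT^J_{ij}|\phi_j(t)/\phi_i(t)$. By
\eqref{eq:cramer} and the maximality of $J$, we have $\rho\le1$ on $(\ell,h]$.
If $i\in B$ and $j\in N$, then $\rho(t)$ is proportional to $t$, so
$\rho(\mu)\le\mu/h$. If $i\in N$ and $j\in B$, then it is proportional to
$1/t$, so $\rho(\mu)\le\ell/\mu$. By Lemma~\ref{lem:proxy}, the left side of
\ref{it:tab} is at most $\Gamma^2\rho(\mu)\le\kappa\rho(\mu)/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
The statement is unchanged if we swap $x$ with $s$ and $\phi_i$ with
$\mu/\phi_i$. We may thus assume that $K$ is the primal sum. Fix $i$ and write
$f\coloneqq\mx_i$. Let $(g_k,t_k)$, $k\in[L+1]$, be the vertices of a curve
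attaining $L=\SLC^{\rm p}_{\theta,i}(n\mu_1,n\mu_0)$. For
$g\in(n\mu_1,n\mu_0]$, define
\[
\psi(g)\coloneqq\max_{k}\ f(g_k)\min\{1,g/g_k\}\qquad(g/0\coloneqq\infty)\,.
\]
Since $f$ is nondecreasing and $f(g)/g$ is nonincreasing, $\psi\le f$.
Conversely, some segment of the curve covers $g$. That is,
$g=(1-a)g_k+ag_{k'}$ with $a\in[0,1]$, $|k-k'|=1$ and $g_k\le g_{k'}$. Then
$a\le g/g_{k'}$, and so
\[
(1-\theta)f(g)\le(1-a)t_k+at_{k'}\le f(g_k)+\frac g{g_{k'}}f(g_{k'})
\le2\psi(g)\,.
\]
The points $g_k$ cut $(n\mu_1,n\mu_0]$ into at most $L$ intervals. On each of
them, $\psi$ is the maximum of a constant and a multiple of $g$. Thus
$\phi_i(\mu)\coloneqq\psi(n\mu)$ has at most $2L$ pieces of the required kind.
Lemma~\ref{lem:mcp} with $\gamma=5/6$ gives
$x_i/\phi_i(\mu)\in[\frac5{12n},\frac2{1-\theta}]$, and hence
$s_i\phi_i(\mu)/\mu\in[\frac{5(1-\theta)}{12},\frac{14n}5]$. Both ranges lie in
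$[1/\Gamma,\Gamma]$.
\end{proof}

\section{The Basis Step Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

\begin{definition}[Basis direction]
Given $z=(x,s)$, a partition $B\cup N=[n]$ and a basis $I$, the \emph{basis
direction} is the vector $\Delta z\in W\times W^\perp$ determined through
\eqref{eq:param} by
\[
\Delta x_{N\setminus I}=-x_{N\setminus I}\,,\quad
\Delta x_{B\setminus I}=\0\,,\qquad
\Delta s_{B\cap I}=-s_{B\cap I}\,,\quad\Delta s_{N\cap I}=\0\,.
\]
\end{definition}

\noindent\textbf{Algorithm} \textsc{Basis-IPM}. Start with $z=z^0$. While
$\mu\coloneqq\gap(z)>\mu_1$, perform the following iteration.
\begin{enumerate}
\item Replace $z=(x,s)$ by $z+\Delta z^{\rm c}$.
\item Compute $\Delta z^\as$ at $z$. Let
$\widetilde B\coloneqq\{i:\Delta x_i^\as>-x_i/2\}$ and
$\widetilde N\coloneqq[n]\setminus\widetilde B$.
\item Find a basis $I$ balanced at $x$, and compute the basis direction
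$\Delta z$ for $(\widetilde B,\widetilde N,I)$.
\item Let $\lambda\coloneqq8\norm{(x+\Delta x)(s+\Delta s)}_1/(\beta\mu)$. The
first candidate is $z+\alpha\Delta z^\as$. If $\lambda\le1$ and
$\norm{\Delta x\Delta s}_1\le\beta\mu/8$, then $z+(1-\lambda)\Delta z$ is a
second candidate. Move to a candidate of smallest gap.
\end{enumerate}
Return $z$. If its gap is zero, also return
$(v,w)=(-\Delta s/\mu,-\Delta x/\mu)$ from the last iteration.

\subsection{Correctness}\label{sec:correct}

By Lemmas~\ref{lem:mty} and~\ref{lem:step} and the inequality
$\norm\cdot\le\norm\cdot_1$, the whole trajectory lies in $\clN(\beta)$, and
every iteration multiplies the gap by at most $1-\alpha$. Gap zero can only be
reached by the second candidate with $\lambda=0$. In that case
Lemma~\ref{lem:step} gives the partition and the certificate \eqref{eq:cert}.

An iteration makes one call to Lemma~\ref{lem:balanced}, solves a constant
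number of linear systems, and performs a constant number of vector operations.
It takes no square roots, as $\lceil\sqrt n\rceil$ is found by comparisons. It
is therefore strongly polynomial.

\subsection{Bounding the Number of Iterations}

Put $C\coloneqq65n^2$, $\tau\coloneqq\beta/(40n)$ and
$\Lambda\coloneqq C\kappa/\tau$. Note that
$\log\Lambda=O(\log\frac n{\beta(1-\theta)})$. The key fact is that a single
iteration crosses the whole middle part of an interval.

\begin{lemma}\label{lem:long}
Let $(\ell,h]$ be an interval from Theorem~\ref{thm:decomp}. An iteration that
starts with gap $\mu\in(\Lambda\ell,h/\Lambda]$ ends with gap at most
$\Lambda\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:correct}, only the iteration bound remains. Any
$R\coloneqq\lceil\alpha^{-1}\log\Lambda\rceil$ iterations divide the gap by at
least $\Lambda$. Suppose that the gap is at most $h$. After $R$ iterations it
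is at most $h/\Lambda$. After one more it is at most $\Lambda\ell$, by
Lemma~\ref{lem:long}. After another $R$ it is at most $\ell$. This includes the
case $\ell=0$. The algorithm thus stops within $4K(2R+1)$ iterations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Let $1-\theta'\coloneqq(1-\theta)/(2n)$. By Lemma~\ref{lem:mcp}, we have
$(1-\theta')\mx_i(n\mu)\le x_i(\mu)\le\mx_i(n\mu)$ along the curve. This
extends to the endpoints, since the parametric LP value $\mx_i$ is continuous.
So $\SLC^{\rm p}_{\theta',i}(n\mu_1,n\mu_0)\le L$ for all $i$, and we apply
Theorem~\ref{thm:main} with $\theta'$.
\end{proof}

We turn to Lemma~\ref{lem:long}. Let $z=(x,s)\in\nb(\beta/2)$ be the point
after the corrector step, and take $B,N,J,\delta,\eta$ from
Theorem~\ref{thm:decomp}. The assumption on $\mu$ gives $C\delta\le\tau$ and
$C\eta\le\tau$. Call $\Delta z\in W\times W^\perp$ \emph{polarized} if
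$(x^+,s^+)\coloneqq z+\Delta z$ satisfies
\begin{equation}\label{eq:polarized}
\ninf{(\Delta x_B/x_B,\ \Delta s_N/s_N)}\le C\delta\,,\qquad
\ninf{(x^+_N/x_N,\ s^+_B/s_B)}\le C\eta\,.
\end{equation}

\begin{lemma}\label{lem:direction}
For every basis $I$ balanced at $x$, the basis direction for $(B,N,I)$ is
polarized.
\end{lemma}
\begin{proof}
Since $s_i/s_j\le\frac75x_j/x_i$, we have
$|\mT^I_{ij}|\max\{x_j/x_i,s_i/s_j\}\le3$ for $i\in I$ and $j\in\bar I$. By
\eqref{eq:param}, this bound, the conclusions of Theorem~\ref{thm:decomp} and
the basis direction are all symmetric under
\[
(W,x,x^\star,B,N,I,J)\ \longleftrightarrow\
(W^\perp,s,s^\star,N,B,\bar I,\bar J)\,.
\]
So it suffices to treat $\Delta x$. Rescale the coordinates so that $x=\1$. The
bound on $\mT^I$ gives
\begin{equation}\label{eq:I}
\ninf w\le3n\ninf{w_{\bar I}}\qquad\forall w\in W\,.
\end{equation}
Let $W^B\coloneqq\{p\in W:p_{N\setminus J}=\0\}$ and
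$W^N\coloneqq\{q\in W:q_{B\setminus J}=\0\}$. By \eqref{eq:param}, each
$w\in W$ is uniquely a sum $p+q$ with $p\in W^B$ and $q\in W^N$. Here $p$
agrees with $w$ on $B\setminus J$, and $q$ agrees with $w$ on $N\setminus J$.
Theorem~\ref{thm:decomp}\ref{it:tab} therefore gives
\[
\ninf{p_N}\le\eta\ninf{w_B}\,,\qquad\ninf{q_B}\le\delta\ninf{w_N}\,.
\]
Apply \eqref{eq:I} to $q$, using $q=w-p$ on $N\setminus I$:
\[
\ninf{w_N}\le\ninf{p_N}+\ninf q\le\eta\ninf{w_B}
+3n\big(\ninf{w_{N\setminus I}}+\eta\ninf{w_B}+\delta\ninf{w_N}\big)\,.
\]
As $3n\delta\le1/2$, the last term can be absorbed in the left side. This gives
the first inequality below. The second follows in the same way by applying
\eqref{eq:I} to $p$. For all $w\in W$,
\begin{equation}\label{eq:decouple}
\ninf{w_N}\le8n\big(\ninf{w_{N\setminus I}}+\eta\ninf w\big)\,,\qquad
\ninf{w_B}\le8n\big(\ninf{w_{B\setminus I}}+\delta\ninf w\big)\,.
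\end{equation}

First take $w=\Delta x$. It vanishes on $B\setminus I$, and
$\ninf{\Delta x}\le3n$ by \eqref{eq:I}. So \eqref{eq:decouple} gives
$\ninf{\Delta x_B}\le24n^2\delta$.

Next take $w=x^+-x^\star$. By Lemma~\ref{lem:mcp},
$\ninf w\le1+3n+3n\le7n$. The vector $x^+$ vanishes on $N\setminus I$, and
$\ninf{x_N^\star}\le\eta$ by Theorem~\ref{thm:decomp}\ref{it:opt}. So
\eqref{eq:decouple} gives $\ninf{x_N^+}\le\eta+8n(\eta+7n\eta)\le65n^2\eta$.
\end{proof}

\begin{lemma}\label{lem:detect}
Let $\Delta z$ be any polarized direction. Then
$(\widetilde B,\widetilde N)=(B,N)$, and
\[
\norm{\Delta x\Delta s}_1\le\beta\mu/20\,,\qquad
\norm{x^+s^+}_1\le\beta\Lambda\ell/20\,.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:polarized}, we have $|\Delta x_i\Delta s_i|\le2C\delta x_is_i$ and
$|x_i^+s_i^+|\le2C\eta x_is_i$ for every $i$. Summing over $i$ gives the two
bounds, since $C\delta\le\tau$ and $C\eta\mu=\tau\Lambda\ell$.

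Let $p\coloneqq(\Delta x-\Delta x^\as)/x$ and
$q\coloneqq(\Delta s-\Delta s^\as)/s$. By \eqref{eq:newton} and
\eqref{eq:polarized}, the entries of $p+q=\1+\Delta x/x+\Delta s/s$ are at most
$2\tau$ in absolute value. The orthogonality of $W$ and $W^\perp$ gives
$\sum_jx_js_jp_jq_j=0$. Hence, for every $i$,
\[
\tfrac56\mu\,p_i^2\le\sum_jx_js_j(p_j+q_j)^2\le4\tau^2n\mu\,.
\]
So $\Delta x_i^\as/x_i=\Delta x_i/x_i-p_i$ is within $4\tau\sqrt n<1/2$ of $0$
for $i\in B$, and within the same distance of $-1$ for $i\in N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $I$ be the basis found in Step 3. By Lemma~\ref{lem:direction}, the basis
direction for $(B,N,I)$ is polarized. By Lemma~\ref{lem:detect}, it is the
direction that the algorithm computes, and it passes the test in Step 4 with
$\lambda\le\frac25\Lambda\ell/\mu<1$. By Lemma~\ref{lem:step}, the new gap is
at most $2\lambda\mu\le\Lambda\ell$.
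\end{proof}

\appendix
\section{The Iteration Bound for \textsc{SLLS-IPM}}\label{sec:slls}

We show that the algorithm of \cite{ADLNV}, run as there with approximation
factor $2$, also obeys the iteration bound of Theorem~\ref{thm:main}. We use
only its specification. We do not revisit the implementation of its singular
value routine, which \textsc{Basis-IPM} does not need.

\paragraph{The algorithm}
\textsc{SLLS-IPM} shares our Steps 1 and 2, and it also moves to the better of
two candidates. The first is a standard affine scaling step of length at least
$\beta/(3\sqrt n)$. The second is $z+(1-\lambda)\Delta z$ with
$\lambda\in[8,9]\cdot\norm{x^+s^+}/(\beta\mu)$. It is used when
$\norm{\Delta x\Delta s}$ and $\norm{x^+s^+}$ are both at most $\beta\mu/9$.

For a partition $(B,N)$, the primal part of $\Delta z$ is defined as follows;
the dual part is symmetric. Rescale so that $x=\1$. The \emph{cost} of a
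subspace of $W$ is the least $\sigma\ge0$ such that
$\norm{w_B}\le\sigma\norm{w_N}$ holds on it. Let $\sigma_k$ be the least cost
of a $k$-dimensional subspace, with $\min\emptyset=\infty$ in both definitions.
By the Courant--Fischer theorem, the finite values among
$\sigma_1\le\sigma_2\le\cdots$ are the singular values of the lifting operator
of \cite{ADLNV}. In these terms, the algorithm selects a subspace
$V\subseteq W$ of some dimension $k$ such that
\[
\sigma_k\le1\,,\qquad\sigma_{k+1}>1/2\,,\qquad
V\text{ has cost at most }2\sigma_k\,.
\]
Then $\Delta x$ minimizes $\norm{\1_N+\Delta x_N}$ over $V$. On both the primal
and the dual side, the norms in these definitions may carry coordinate weights
in $[5/6,7/6]$. Below we use unweighted norms, and allow a factor $7/5$ at each
conversion.

\begin{lemma}\label{lem:slls}
In the setting of Lemma~\ref{lem:long}, the \textsc{SLLS-IPM} direction for
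$(B,N)$ is polarized.
\end{lemma}
\begin{proof}
Recall that $W=W^B\oplus W^N$. By Theorem~\ref{thm:decomp}\ref{it:tab}, we have
$\norm{p_N}\le\eta\norm{p_B}$ on $W^B$ and $\norm{q_B}\le\delta\norm{q_N}$ on
$W^N$. So $W^N$ has cost at most $2\delta\le1/2$. Any subspace of larger
dimension meets $W^B$ nontrivially, and so has cost above $1$. Hence
$k=\dim W^N$, and $\norm{q_B}\le6\delta\norm{q_N}$ for all $q\in V$. In
particular $V\cap W^B=\{\0\}$, and thus $W=W^B\oplus V$.

Write $d\coloneqq x^\star-\1=p+q$ with $p\in W^B$ and $q\in V$. By
Lemma~\ref{lem:mcp}, $\norm d\le3n^{1.5}$. From
\[
\norm{p_B}\le\norm d+6\delta\norm{q_N}
\le\norm d+6\delta(\norm d+\eta\norm{p_B})
\]
we get $\norm{p_B}\le2\norm d$. With Theorem~\ref{thm:decomp}\ref{it:opt}, this
gives $\norm{\1_N+q_N}=\norm{x_N^\star-p_N}\le7n^{1.5}\eta$. By the minimality
of $\Delta x$, we obtain $\norm{\1_N+\Delta x_N}\le10n^{1.5}\eta\le C\eta\le1$.
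Finally,
$\norm{\Delta x_B}\le6\delta\norm{\Delta x_N}\le12\sqrt n\,\delta\le C\delta$.
\end{proof}

By Lemma~\ref{lem:detect}, \textsc{SLLS-IPM} computes this direction and
accepts it with $\lambda\le\frac9{20}\Lambda\ell/\mu$. By Lemma~\ref{lem:step},
the new gap is at most $\Lambda\ell$. So Lemma~\ref{lem:long} holds for
\textsc{SLLS-IPM}, and the count in the proof of Theorem~\ref{thm:main} applies
with $\beta/(3\sqrt n)$ in place of $\alpha$.

\end{document}
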